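\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\chr}{\mathcal{H}_{\Box}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\emin}{\eta_{\mathrm{min}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Auditing Rectangles: A Short Proof by Counting False Positives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sabato, Sarwate and Srebro on learning
axis-aligned rectangles agnostically when only negative labels are charged for.
The proof estimates the false positive probability of every rectangle, with an
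accuracy proportional to that rectangle's own error. It needs no version space,
no induction and no stopping rule, and it gives a slightly better bound. We also
show, by a separate argument, that the dependence on the dimension can be
lowered from quadratic to linear, which answers a question from the original
paper.
\end{abstract}

\section{Introduction}

An investigator who examines suspicious cases loses little by looking at a
guilty one, and pays for each innocent one. \citet{SSS13} modeled this
situation as \emph{auditing}, a form of active learning in which a query is
charged only if its answer is negative. Their main theorem concerns hypotheses
that are negative inside an axis-aligned rectangle and positive outside it. If
the best such hypothesis has error $\eta$, an active learner may need on the
order of $1/\eta$ labels to come within a constant factor of that error. They
proved that a number of negative labels polylogarithmic in $1/\eta$ is enough.

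Their algorithm searches for the scale of the best hypothesis. In each round it
fills in the missing labels, forms a version space, and uses it to decide
whether a finer scale is safe. The analysis takes five lemmas, including a
uniform convergence bound for relabeled samples and a simultaneous induction on
three claims. We know of no other proof. Is this search necessary? And is the
quadratic dependence on the dimension in their bound necessary? We answer both
questions in the negative. Unlabeled data determine the error of a hypothesis,
up to a common constant, once its false positive probability is known. Every
scale gives a valid lower estimate of this probability, and some scale gives a
sharp one. So it suffices to run all the scales and keep the largest estimate.

Several ingredients come from earlier work. Coordinate scans at dyadic scales
are due to \citet{SSS13}. The identity for the error is standard in learning
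from one labeled class and unlabeled data \citep{LLYL02,PNS14,NPSMS16}. One
sample per scale is used in approximate range counting \citep{HS11}. Our second
algorithm uses importance weights, as do \citet{BDL09}. It also borrows from
graph sparsification the scheme of removing layers, sampling deeper layers more
sparsely, and counting sets by their complexity \citep{BK96,FHHP19,Koutis14}.
Near-linear sparsifiers are known for unions of given sets
\citep{Quanrud24,KK24}, whereas here the points to be counted are hidden until
they are paid for.

\subsubsection*{Notation and Setup}

Let $\reals_+=[0,\infty)$ and $[d]=\{1,\ldots,d\}$. For $\va\in\reals_+^d$, let
$h_\va(x)=+1$ if $x[i]\ge a[i]$ for some $i\in[d]$, and $h_\va(x)=-1$
otherwise. The hypothesis class is $\chr=\{h_\va\mid\va\in\reals_+^d\}$.
Examples are drawn i.i.d.\ from an arbitrary distribution $D$ on
$\reals_+^d\times\{-1,+1\}$, and a label is seen only if it is queried. Write
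$\err(h)=\P_{(X,Y)\sim D}[h(X)\ne Y]$ and $\eta=\inf_{h\in\chr}\err(h)$. An
algorithm \emph{$(\alpha,\delta)$-learns} $D$ if its output has error at most
$(1+\alpha)\eta$ with probability at least $1-\delta$. Its \emph{auditing
complexity} counts the queries that are answered $-1$. Inside $O(\cdot)$, every
logarithm is read as being at least $1$.

For a set $A$ of examples, $D(A)$ is its probability and $S(A)$ is the fraction
of a sample $S$ that lies in it. Repeated examples count as distinct elements
of a sample, and ties in a coordinate are broken by order of drawing. The
predicted positives and the \emph{false positives} of $h$ are
\[
P_h=\{(x,y)\mid h(x)=+1\},\qquad F_h=\{(x,y)\in P_h\mid y=-1\}.
\]
We put $p(h)=D(P_h)$ and $f(h)=D(F_h)$. Note that $f(h)\le\err(h)$.

The class $\chr$ has VC dimension at most $d$. Indeed, among $d+1$ points, mark
one maximizer of each coordinate; no hypothesis is positive on an unmarked
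point alone. Whether $(x,y)$ belongs to $P_h$ or $F_h$ depends on $h$ only
through $h(x)$, so the families $\{P_h\}$ and $\{F_h\}$ also have VC dimension
at most $d$. The only outside result we use is the standard relative deviation
bound for passive sampling. The original proof starts from a bound of the same
kind.

\begin{fact}[{\citealp{LLS01}; see \citealp[Theorem 2.11]{HS11}}]\label{fact:vc}
There is a universal constant $C\ge1$ with the following property. Let $\cA$ be
a family of sets of VC dimension at most $d$, let $\epsilon\in(0,1]$ and let
$\nu,\delta\in(0,1)$. If $S$ is an i.i.d.\ sample from $D$ of size at least
$C(d\ln(2/\epsilon)+\ln(1/\delta))/(\nu^2\epsilon)$, then with probability at
least $1-\delta$,
\[
|S(A)-D(A)|\le\nu\max\{D(A),\epsilon\}\qquad\text{for all }A\in\cA.
\]
\end{fact}

\section{Old and New Bounds: Summary of Results}

Theorem 4.5 of \citet{SSS13} gives, for any $\emin,\alpha,\delta\in(0,1)$, an
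algorithm that $(\alpha,\delta)$-learns every distribution with $\eta\ge\emin$
with auditing complexity
\begin{equation}\label{eq:old}
O\left(\frac{d^2\ln(1/\alpha\delta)}{\alpha^2}\,\ln^2(1/\emin)\right).
\end{equation}
Our proof of this result is Section~\ref{sec:short}. It uses a simpler
algorithm, which takes the same inputs, returns a member of $\chr$, and obeys
its cost bound on every run. Table~\ref{tab:main} compares the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
 & \textbf{Auditing complexity}\\ \hline
\citet{SSS13} & $O\big(d^2L^2\ln(1/\alpha\delta)/\alpha^2\big)$\\
Theorem~\ref{thm:main} (the short proof) &
 $O\big((d^2L^2+dL\ln(1/\delta))/\alpha^2\big)$\\
Theorem~\ref{thm:linear} (linear in $d$) &
 $O\big((dL^2+dL\ln(1/\alpha\delta))/\alpha^2\big)$
\end{tabular}
\caption{Upper bounds for $(\alpha,\delta)$-learning $\chr$ when
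$\eta\ge\emin$. Here $L=\ln(1/\emin)$.}\label{tab:main}
\end{table}

The short proof does not depend on anything that follows it.
Section~\ref{sec:linear} obtains a linear dependence on $d$, with the proof in
Appendix~\ref{app:linear}. Since the original theorem names a particular
algorithm, Appendix~\ref{app:old} also verifies the guarantee for that
algorithm.

\section{Auditing for Axis Aligned Rectangles}\label{sec:short}

We first reduce learning to estimation. A hypothesis with a large error only
needs to be estimated coarsely.

\begin{lemma}\label{lem:reduce}
Let $\alpha\in(0,1)$. Suppose that $|\hat f(h)-f(h)|$ and $|\hat p(h)-p(h)|$
are both at most $\frac{\alpha}{9}\err(h)$, for all $h\in\chr$. Then any
minimizer $\hat h$ of $2\hat f-\hat p$ over $\chr$ has
$\err(\hat h)\le(1+\alpha)\eta$.
\end{lemma}

\begin{proof}
Let $\pi=\P[Y=+1]$. The false negatives of $h$ have probability
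$\pi-(p(h)-f(h))$, so
\[
\err(h)=\pi+2f(h)-p(h).
\]
Thus $\hat h$ minimizes the function $\pi+2\hat f-\hat p$, which lies between
$(1-\alpha/3)\err$ and $(1+\alpha/3)\err$. Hence
$\err(\hat h)\le\frac{1+\alpha/3}{1-\alpha/3}\,\eta\le(1+\alpha)\eta$.
\end{proof}

Estimating $p$ takes no labels. To estimate $f$, Algorithm~\ref{alg:main} scans
one sample at each scale $2^{-t}$, counts the false positives it has seen, and
subtracts a small margin. The rounds do not interact. The final minimum exists
because the objective takes finitely many values.

\begin{algorithm}[ht]
\caption{Auditing for $\chr$ by counting false positives}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\emin,\alpha,\delta\in(0,1)$, access to $D$.
\STATE $\nu\leftarrow\alpha/36$,\quad
 $T\leftarrow\lfloor\log_2(1/\emin)\rfloor$,\quad
 $k\leftarrow\lceil C(d\ln(2/\emin)+\ln((T+2)/\delta))/\nu^2\rceil$.
\FOR{$t=0$ to $T$}
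\STATE Draw a sample $S_t$ of size $2^tk$.
\STATE For each $i\in[d]$, query the points of $S_t$ in decreasing order of
 $x[i]$, until this scan has met $2k$ negative labels or has exhausted $S_t$.
\STATE Let $Q_t$ be the set of negative examples found in $S_t$, and let
 $\hat f_t(h)=|Q_t\cap P_h|/|S_t|-\nu2^{-t}$.
\ENDFOR
\STATE Draw a sample $S$ of size $\lceil k/\emin^2\rceil$, and query none of it.
\STATE Let $\hat f(h)=\max_t\hat f_t(h)$ and $\hat p(h)=S(P_h)$. Return a
 minimizer of $2\hat f-\hat p$ over $\chr$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Auditing complexity of $\chr$]\label{thm:main}
Let $\emin,\alpha,\delta\in(0,1)$. Algorithm~\ref{alg:main}
$(\alpha,\delta)$-learns every distribution with $\eta\ge\emin$, and its
auditing complexity is
\[
O\left(\frac{d^2\ln^2(1/\emin)+d\ln(1/\emin)\ln(1/\delta)}{\alpha^2}\right).
\]
In particular, it satisfies the bound \eqref{eq:old}.
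\end{theorem}

\begin{proof}
There are $d(T+1)$ scans, each with at most $2k$ negative labels. This gives
the auditing complexity.

Apply Fact~\ref{fact:vc} to each $S_t$ with $\epsilon=2^{-t}$, and to $S$ with
$\epsilon=1$ and $\nu\emin$ in place of $\nu$, allowing a failure probability
of $\delta/(T+2)$ each time. With probability at least $1-\delta$, for all $h$
and $t$,
\begin{equation}\label{eq:good}
|S_t(F_h)-f(h)|\le\nu\max\{f(h),2^{-t}\}
\qquad\text{and}\qquad
|\hat p(h)-p(h)|\le\nu\emin\le\nu\,\err(h).
\end{equation}
Assume this, and fix $h=h_\va$.

\emph{No round overestimates $f(h)$ by much.} Every point of $Q_t\cap P_h$ is a
false positive of $h$. So for all $t$,
\[
\hat f_t(h)\le S_t(F_h)-\nu2^{-t}\le(1+\nu)f(h)\le f(h)+\nu\,\err(h).
\]

\emph{Some round nearly attains $f(h)$.} Since $\emin\le\err(h)\le1$, there is
a $t\in\{0,\ldots,T\}$ with $\err(h)\le2^{-t}<2\,\err(h)$. Then
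$f(h)\le2^{-t}$, so by \eqref{eq:good} the sample $S_t$ contains at most
$(1+\nu)k<2k$ false positives of $h$. All of them are found. Indeed, if scan
$i$ stopped before reaching a point with $x[i]\ge a[i]$, then the $2k$ negative
points it had met would have $i$-th coordinate at least $a[i]$, and would all
be false positives. Therefore
\[
\hat f_t(h)=S_t(F_h)-\nu2^{-t}\ge f(h)-2\nu2^{-t}\ge f(h)-4\nu\,\err(h).
\]

Together these give $|\hat f(h)-f(h)|\le4\nu\,\err(h)=\frac{\alpha}{9}\err(h)$,
and Lemma~\ref{lem:reduce} applies.
\end{proof}

Open rectangles in an arbitrary position in $\reals^d$ are covered as well,
through the map $x\mapsto(e^{x[i]},e^{-x[i]})_{i\in[d]}$ into $\reals_+^{2d}$.

\section{A Linear Dependence on the Dimension}\label{sec:linear}

In Theorem~\ref{thm:main}, one factor of $d$ is the number of directions, and
the other is the VC dimension, which enters through $k$. \citet{SSS13} asked
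whether a single factor suffices while the dependence on $1/\eta$ stays
polylogarithmic. One factor is needed, by their lower bound of
$\Omega(d/\alpha^2)$.

Algorithm~\ref{alg:linear} makes $k$ independent of $d$. It works on a single
pool and removes every point that a scan passes, so different scans find
different negative examples. Later rounds query a smaller fraction of the
points they pass, and give them a larger weight.

\begin{algorithm}[ht]
\caption{Auditing for $\chr$ with a linear dependence on $d$}\label{alg:linear}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\emin,\alpha,\delta\in(0,1)$, access to $D$.
\STATE $\nu\leftarrow\alpha/63$,\quad
 $T\leftarrow1+\lceil\log_2(C/\emin^2)\rceil$,\quad
 $q\leftarrow2^{-T-3}\nu^2\delta\emin$,\quad
 $k\leftarrow\lceil6\ln(1/q)/\nu^2\rceil$.
\STATE Draw a sample $S$ of size $m=2^{T-1}dk$, and set $U\leftarrow S$.
\FOR{$t=0$ to $T$}
\FOR{$i=1$ to $d$}
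\WHILE{$U\ne\emptyset$ and this scan has met fewer than $k$ negative labels}
\STATE Remove from $U$ the point with the largest $i$-th coordinate.
\STATE Using a fresh coin, query this point with probability $2^{-t}$.
\ENDWHILE
\ENDFOR
\STATE Let $Q_t$ be the set of negative examples found in this round.
\ENDFOR
\STATE Let $\hat f(h)=\frac1m\sum_{t=0}^T2^t|Q_t\cap P_h|$ and
 $\hat p(h)=S(P_h)$. Return a minimizer of $2\hat f-\hat p$ over $\chr$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear dependence on $d$]\label{thm:linear}
Let $\emin,\alpha,\delta\in(0,1)$. Algorithm~\ref{alg:linear}
$(\alpha,\delta)$-learns every distribution with $\eta\ge\emin$, and its
auditing complexity is
\[
O\left(\frac{d}{\alpha^2}\,\ln\frac1{\emin}\,\ln\frac1{\alpha\delta\emin}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:linear}. The idea is as follows. Suppose that
only $r$ of the thresholds of $h$ still reach into $U$ when a round begins. Then
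the union bound for $h$ in that round involves $r$ parameters rather than $d$.
Moreover, each of these $r$ directions produced $k$ distinct false positives of
$h$ in the preceding round. The sampling error is therefore small compared with
the false positives already counted.

\section{Conclusion and Future Directions}

Agnostic auditing of rectangles reduces to estimating false positive
probabilities, and an interrupted scan can only undercount false positives.
These two observations replace the search for the right scale by a maximum over
all scales. The same reduction leads to an auditing complexity that is linear
in the dimension.

Two questions are left open here. The first is the optimal dependence on
$\emin$, for which we have not improved on $\ln^2(1/\emin)$. The second
concerns unlabeled data, which are free in this model. Up to logarithms, the
samples of our algorithms grow as $1/\emin^2$, while those of the original
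algorithm grow as $1/\emin$. It would be useful to obtain
Theorem~\ref{thm:linear} with the smaller number.

\appendix

\section{Deferred proofs}

\subsection{Proofs for Section~\ref{sec:linear}}\label{app:linear}

Let $U_t$ be the set $U$ at the start of round $t$ of
Algorithm~\ref{alg:linear}. Let $R_t$ be the set of negative examples removed
in that round, whether queried or not. Thus $Q_t\subseteq R_t\subseteq U_t$ and
$Q_0=R_0$.

\begin{lemma}\label{lem:round}
Fix the sample $S$ and its labels. With probability at least $1-\delta/2$ over
the coins, for all $t\in[T]$ and $h\in\chr$,
\[
\Big|\,2^t|Q_t\cap P_h|-|R_t\cap P_h|\,\Big|
\le\nu|R_t\cap P_h|+\nu2^{t-1}|Q_{t-1}\cap P_h|+2^{t+2}qm/\nu.
\]
\end{lemma}

\begin{proof}
Condition on the rounds before $t$, and let $\rho=2^{-t}$.

\emph{A fixed set.} Fix $A\subseteq U_t$, and let $M=|Q_t\cap A|$ and
$N=|R_t\cap A|$. For $\theta=\pm\nu$, let
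$Z=\exp(\theta M-(\theta+\theta^2)\rho N)$. This is a product with one factor
$\exp(\theta B-(\theta+\theta^2)\rho)$ for each negative point of $A$ removed
in the round, where $B\in\{0,1\}$ is the coin of that point. A point is chosen
before its coin is tossed, so given the past, its factor has mean at most
$\exp(\rho(e^\theta-1-\theta-\theta^2))\le1$. The round has at most $m$ steps,
so $\E Z\le1$. By Markov's inequality for both signs of $\theta$, for any
$\lambda>0$, with probability at least $1-2e^{-\lambda}$,
\begin{equation}\label{eq:chernoff}
|2^tM-N|\le\nu N+2^t\lambda/\nu.
\end{equation}

\emph{A union bound.} A \emph{tail} in direction $i$ is a set of the form
$\{(x,y)\in U_t\mid x[i]\ge a\}$. For $r\in[d]$, let $\cA_r$ be the family of
unions of $r$ tails in distinct directions. Given the directions
$i_1<\cdots<i_r$, such a union is determined by the number of new points that
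each successive tail adds. These $r$ non-negative integers sum to at most $m$.
Since $d\le m$ and $\binom{2m}{r}q^r\le(1+q)^{2m}\le e^{2qm}$,
\[
|\cA_r|\le\binom dr\binom{m+r}{r}\le\binom{2m}{r}^2\le q^{-2r}e^{4qm}.
\]
Apply \eqref{eq:chernoff} to every $A\in\cA_r$ with
$\lambda=\lambda_r=3r\ln(1/q)+4qm$. The total failure probability, over all $r$
and $t$, is at most $T\sum_{r\ge1}2q^r\le4qT\le\delta/2$. Assume that no
failure occurs.

\emph{Comparison with the preceding round.} Fix $h=h_\va$, and let $r$ be the
number of directions $i$ in which some point of $U_t$ has $x[i]\ge a[i]$. If
$r=0$, the left side of the claim is zero. Otherwise $U_t\cap P_h\in\cA_r$. For
each of these $r$ directions, a point with $x[i]\ge a[i]$ stayed in $U$
throughout round $t-1$. Hence scan $i$ of that round found $k$ negative
examples, all with $i$-th coordinate at least $a[i]$. Different scans remove
different points, so $kr\le|Q_{t-1}\cap P_h|$. By the choice of $k$,
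\[
2^t\lambda_r/\nu\le\nu2^{t-1}kr+2^{t+2}qm/\nu
\le\nu2^{t-1}|Q_{t-1}\cap P_h|+2^{t+2}qm/\nu.
\]
The claim follows from \eqref{eq:chernoff} with $A=U_t\cap P_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The algorithm meets at most $dk(T+1)$ negative labels. Since
$T=O(\ln(1/\emin))$ and $\ln(1/q)=O(\ln(1/\alpha\delta\emin))$, this is the
stated auditing complexity.

We have $m\ge Cdk/\emin^2\ge C(d\ln2+\ln(4/\delta))/(\nu\emin)^2$. By two
applications of Fact~\ref{fact:vc} with $\epsilon=1$, with probability at least
$1-\delta/2$, for all $h$,
\begin{equation}\label{eq:pool}
|S(F_h)-f(h)|\le\nu\emin\qquad\text{and}\qquad|\hat p(h)-p(h)|\le\nu\emin.
\end{equation}
Assume this and the conclusion of Lemma~\ref{lem:round}. Let
$\bar f(h)=\frac1m\sum_{t=0}^T|R_t\cap P_h|$. Summing the lemma over $t$, and
using $Q_0=R_0$ and $2^{T+3}q/\nu\le\nu\emin$, gives
$|\hat f-\bar f|\le\nu(\bar f+\hat f+\emin)$. Substituting
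$\hat f\le\bar f+|\hat f-\bar f|$ and using $\nu\le1/3$, we get
\begin{equation}\label{eq:sum}
|\hat f(h)-\bar f(h)|\le3\nu\bar f(h)+2\nu\emin\qquad\text{for all }h\in\chr.
\end{equation}

The set $U$ is empty at the end. Otherwise $|Q_T|=dk$, and the all-positive
hypothesis $h_{\mathbf 0}$ would have $\hat f(h_{\mathbf 0})\ge2^Tdk/m=2$,
whereas \eqref{eq:sum} gives $\hat f(h_{\mathbf 0})\le1+5\nu<2$. Hence
$\bar f(h)=S(F_h)$ for every $h$. By \eqref{eq:pool} and \eqref{eq:sum},
\[
|\hat f(h)-f(h)|\le3\nu(f(h)+\nu\emin)+3\nu\emin\le7\nu\,\err(h)
=\tfrac{\alpha}{9}\err(h).
\]
The same bound holds for $|\hat p(h)-p(h)|$, so Lemma~\ref{lem:reduce} applies.
\end{proof}

\subsection{The original algorithm}\label{app:old}

For completeness we verify the guarantee for Algorithm 3 of \citet{SSS13}
itself. Here we follow their induction and their analysis of the stopping rule.
We shorten the argument by comparing hypotheses directly with an optimal
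$h^*=h_{\va^*}$, which is assumed to exist, as in their paper. This avoids their
auxiliary class for relabeled samples.

Let $\nu=\alpha/25$ and $T=\lfloor\log_2(1/\emin)\rfloor$, and let $W_h$ be the
set of examples on which $h$ errs. Within round $t=0,\ldots,T$, write
$\eta_t=2^{-t}$ and
\[
\phi_j(u)=u+((1+\nu)^j-1)\max\{u,\eta_t\}.
\]
These maps are increasing, and $\phi_i\circ\phi_j\le\phi_{i+j}$. In round $t$
the algorithm does the following.
\begin{enumerate}
\item It draws a sample $S$ of size
$C'\big(10d\ln(c/\nu\eta_t)+\ln(c\log_2(1/\emin)/\delta)\big)/(\nu^2\eta_t)$,
where $C'$ and $c$ are sufficiently large universal constants.
\item For each $i$, it queries the still unqueried points in decreasing order
of $x[i]$ until it meets $\lceil(1+\nu)\eta_t|S|\rceil+2$ negatives. It sets
$b[i]$ to the last coordinate reached, or to $0$ if $S$ is exhausted.
\item It forms $\tilde S$ by labeling the unqueried points $-1$, and finds a
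minimizer $g$ of $\tilde S(W_h)$ over $\{h_\va\mid\va\ge\vb\}$. Let $V$ consist
of the members of this class with $\tilde S(W_h)\le\phi_2(\tilde S(W_g))$.
\item It returns $g$ if $t=T$, or if $\tilde S(F_h)>\eta_t/4$ for some
$h\in V$.
\end{enumerate}

\begin{theorem}[\citealp{SSS13}]
This algorithm $(\alpha,\delta)$-learns every distribution with $\eta\ge\emin$,
with auditing complexity \eqref{eq:old}.
\end{theorem}

\begin{proof}
Round $t$ meets $O(d\eta_t|S|)$ negative labels, and these sum to
\eqref{eq:old}. The families $\{W_h\}$, $\{F_h\}$, $\{W_h\setminus W_{h^*}\}$
and $\{W_{h^*}\setminus W_h\}$ each have VC dimension at most $d$. By
Fact~\ref{fact:vc} with accuracy $\nu/2$, with probability at least $1-\delta$,
all their members $E$ satisfy $S(E)\le\phi_1(D(E))$ and $D(E)\le\phi_1(S(E))$
in every round. Assume this.

Suppose that $f(h^*)\le\eta_t$, as is the case for $t=0$. Then
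$S(F_{h^*})\le(1+\nu)\eta_t$, so each scan exhausts $S$ or meets a point outside
$P_{h^*}$. Thus $\va^*\ge\vb$, all of $S\cap P_{h^*}$ is queried, and every
changed label corrects a mistake of $h^*$. With $A=W_g\setminus W_{h^*}$ and
$B=W_{h^*}\setminus W_g$, it follows that
\begin{equation}\label{eq:relabel}
0\le\tilde S(W_{h^*})-\tilde S(W_g)\le S(B)-S(A)
\qquad\text{and}\qquad S(A)\le\tilde S(W_g)\le S(W_{h^*}).
\end{equation}
By optimality $D(B)\le D(A)$, so $S(B)\le\phi_2(S(A))$, and \eqref{eq:relabel}
gives $h^*\in V$. If the algorithm continues, then
$S(F_{h^*})=\tilde S(F_{h^*})\le\eta_t/4$, and so
$f(h^*)\le\phi_1(\eta_t/4)\le\eta_{t+1}$. By induction, \eqref{eq:relabel}
holds in every round that is reached.

If $\eta_t\ge8\eta$, then $t<T$, and every $h\in V$ has
$\tilde S(F_h)\le\phi_2(S(W_{h^*}))\le\phi_3(\eta)\le\eta_t/4$, because
$(1+\nu)^3-1<1/8$. So the algorithm stops in a round with $\eta_t<8\eta$. There
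$S(A)\le S(B)$ gives $D(A)\le\phi_2(D(B))$. Since $D(B)\le\eta$,
\[
\err(g)-\eta=D(A)-D(B)\le3\nu\max\{\eta,\eta_t\}\le24\nu\eta\le\alpha\eta.
\qedhere
\]
\end{proof}

\end{document}
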